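# One Moving Mass Globally Controls a Generic Cable-Suspended Platform at Fixed Vertical Angular Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid platform hangs from a fixed pivot by a spatial chain of $N\ge0$ rigid links with lumped masses and frictionless ball joints. Its only actuator is one mass that slides on a straight rail. We assume that two explicit polynomials in the data of the platform and the rail are nonzero. Then, for every such cable, any two states with the same vertical angular momentum, and with the mass stationary on its rail, can be joined exactly in finite time. The speed and acceleration of the mass can be kept arbitrarily small, and the mass can be confined to any open interval containing its initial and final positions. We also show that a spring, a damper and weak noise acting on the mass bring the long-run mean energy arbitrarily close to the minimum allowed by the angular momentum, from every initial state. No bound on the time needed is obtained.

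**Keywords:** Under-actuated system, global controllability, moving mass, chain pendulum

## 1. Introduction

A manipulator suspended from a helicopter or a crane can work far from its carrier, but the platform that holds it swings. Kim et al. (2018) proposed to remove the swing with masses that slide on the platform. Their design uses two masses, adds propellers for yaw, and treats the platform and wires as one rigid pendulum. They sketch a proof of exponential stability near the target. Sarkisov et al. (2020) later observed that a real suspended platform behaves as a double pendulum, and damped it with propulsion units. A basic question remains: how much of the motion can be controlled from inside the platform when the swing is large and the cable bends?

Earlier work answers parts of this question. Shen et al. (2004) studied local equilibrium controllability of multibody systems driven by shape change. Lee et al. (2006) computed yaw maneuvers of a rigid pendulum driven by an arbitrary horizontal torque. Lee et al. (2012) treated chains with any number of links, but drove them from a cart and tested controllability on the linearization. Global results have been obtained by combining Lie brackets with recurrence. Examples are a body with an internal mass and a rotor in an ideal fluid (Vetchanin and Kilin, 2016) and particles on a line forced at both ends (Sarychev, 2008). We know of no global controllability theorem for a hanging body with a single internal mass, even on a rigid suspension.

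This paper proves such a theorem for lumped-mass cables with any number of links. Under an explicit generic condition on the platform, one input controls all $2N+4$ degrees of freedom, subject only to conservation of the vertical angular momentum. Inverted, folded and spinning states are included.

The difficulty is to verify the Lie rank condition at every state and for every cable. The equations are analytic, so we may do this on an imaginary infinite rail. Pushing the mass far out pulls the cable onto a line. There the platform splits the bending modes into two families with disjoint spectra, and a small residual turning of the line excites all of them.

Section 2 gives the model, the control goals and the condition on the platform. Section 3 proves controllability. Section 4 derives a damping law that needs no model, and Section 5 concludes.

## 2. System Modeling and Problem Definition

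### 2.1 System description and control goal

The cable has $N\ge0$ massless rigid links with lengths $L_j>0$ and directions $n_j\in S^2$. Its nodes are $x_j=\sum_{i\le j}L_in_i$, and $x_0=0$ is the pivot. Each node with $1\le j<N$ carries a mass $m_j>0$. The platform is attached at the *hook* $x_N$ and has attitude $R\in SO(3)$. All joints are frictionless ball joints, and collisions are ignored. The rigid pendulum of Kim et al. corresponds to $N=0$.

We use a platform frame with origin at the hook. The platform has mass $M>0$, center of mass $\rho$, and positive definite central inertia $J_c$. The moving mass $m>0$ is at
$$r(s)=a+se,\qquad |e|=1,\quad a\perp e .$$
The configuration space is $Q=(S^2)^N\times SO(3)\times\mathbb R$. Let $v=R^T\dot x_N$, and let $\omega$ be the body angular velocity. The kinetic and potential energies are given by
$$2K=\sum_{j<N}m_j|\dot x_j|^2+M|v+\omega\times\rho|^2+\omega\cdot J_c\omega+m|v+\omega\times r+\dot se|^2,\tag{1}$$
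$$V=g\,e_z\cdot\Big(\sum_{j<N}m_jx_j+(M+m)x_N+R(M\rho+mr)\Big),\tag{2}$$
where $g>0$ and $e_z$ points upward. We give $Q$ the Riemannian metric $2K$.

Write $H=K+V$, and write $X_f$ for the Hamiltonian vector field of a function $f$ on $T^*Q$. With a force $F$ along the rail, the system is
$$\dot z=X_H(z)-F\,X_s(z).\tag{3}$$
The vertical angular momentum $\mu$ about the pivot is conserved for every input. Each level set $\mathcal M$ of $\mu$ is an affine bundle over $Q$, and hence a connected hypersurface. The Liouville measure induces a smooth measure on $\mathcal M$, which is preserved by every Hamiltonian flow that conserves $\mu$.

The control goals are the following.

1. Steer the system exactly between states with the same $\mu$.
2. Respect arbitrarily tight limits on the stroke, speed and acceleration of the mass.
3. When $\mu=0$, stop the swing without first amplifying it.
4. Damp the swing by a feedback that measures only $s$ and $\dot s$.

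### 2.2 Motivating example and condition on the platform

Some condition is needed. Suppose that a plane of the platform contains the hook, the rail and the center of mass, and that its normal is a principal axis of $J_c$. Consider the motions in which this plane coincides with a fixed vertical plane containing the cable. By reflection symmetry, their states form an invariant set for every input, forward and backward in time. This set contains a hanging rest state. That state cannot be reached from outside the set, even when $\mu=0$.

Throughout the paper we assume
$$\begin{aligned}\chi_1&:=(e\cdot\rho)(a\cdot\rho)\ne0,\\ \chi_2&:=(e\cdot J_ce)(e\cdot\rho)\,a\cdot(e\times\rho)-|e\times\rho|^2\,e\cdot J_c(e\times a)\ne0 .\end{aligned}\tag{G}$$
This condition involves neither the cable nor $m$. It holds on an open dense set of platforms of full measure.

For example, take $e=(1,0,0)$, $a=(0,0,-a_3)$ and $\rho=(\rho_1,0,-\rho_3)$ with $a_3,\rho_3>0$. Then (G) reads $\rho_1(J_c)_{12}\ne0$. It asks for a center of mass that is offset along the rail, and for a nonzero product of inertia.

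We use two classical results; see Agrachev and Sachkov (2004, Chapters 5 and 8).

**Theorem 1.**

(a) (Nagano, 1966) *The orbits of a family of analytic vector fields are immersed submanifolds that partition the state space. The tangent space of an orbit at a point consists of the values there of the Lie algebra generated by the family.*

(b) (Lobry, 1974; Bonnard, 1981) *Consider a smooth system $\dot z=X_0+\upsilon X_1$, $|\upsilon|\le1$, with complete vector fields on a connected manifold. Suppose that $X_0,X_1$ generate a Lie algebra of full rank at every point, and that the recurrent points of $X_0$ are dense. Then any point can be steered to any other by a piecewise constant control.*

## 3. Global Controllability with a Single Moving Mass

The first three goals are met by the following theorem.

**Theorem 2.** *Assume (G). Let the cable be arbitrary as in Section 2.1, and let $s_-<s_+$ and $\varepsilon>0$. Let $z_0,z_1$ be states with $\mu(z_0)=\mu(z_1)$, in both of which $\dot s=0$ and $s\in(s_-,s_+)$. Then a piecewise continuous force steers $z_0$ to $z_1$ in finite time, with*
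$$s\in(s_-,s_+),\qquad|\dot s|<\varepsilon,\qquad|\ddot s|<\varepsilon .$$
*If $\mu=0$ and $s$ has the same value in $z_0$ and $z_1$, one can also require $H<\max\{H(z_0),H(z_1)\}+\varepsilon$ throughout.*

The core of the proof is a rank condition.

**Proposition 3.** *Assume (G). At every $z\in T^*Q$, the Lie algebra generated by $X_H$ and $X_s$ spans $\ker d\mu(z)$.*

We prove this with $s$ ranging over all of $\mathbb R$. Lie brackets are local, so the conclusion also holds on a short rail. After some preliminary expansions, the proof of Theorem 2 has three parts. The first treats the cable shape, the second treats the overall rotation, and the third applies recurrence.

### 3.1 The platform with the mass far out

Write $\hat x=x/|x|$, and let $x^\perp$ be the part of $x$ orthogonal to $e$. Put
$$c=M\rho,\qquad J=J_c+M(|\rho|^2\mathbb 1-\rho\rho^T),\qquad I(s)=J+m(|r|^2\mathbb 1-rr^T),$$
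$$w=e\times a-\frac{e\cdot J(e\times a)}{e\cdot Je}\,e,\qquad b=w\times c .$$
Expanding the vector products gives
$$b\cdot\rho^\perp=M\chi_1,\qquad b\cdot(e\times\rho)=\frac{M\chi_2}{e\cdot Je}.\tag{4}$$

If the cable is held still and $\dot s=1$, the angular momentum about the hook vanishes when
$$\omega=\omega_0(s):=mI^{-1}(e\times a).$$
We call this the *pinned motion*. Let $D=\frac{d}{ds}+\omega_0\times$. The linear momentum of the pinned motion is $P(s)=D(c+mr)$.

If instead $\dot s=0$, the last three terms of (1) equal
$$v\cdot Av+(\omega-\Omega v)\cdot I(\omega-\Omega v),\tag{5}$$
where
$$\Omega v=-I^{-1}\big((c+mr)\times v\big),\qquad Av=(M+m)v+(\Omega v)\times(c+mr).$$

**Lemma 4.** *The quantities below are analytic in $1/s$ at $s=+\infty$, and have the following behavior there. Part (a) does not require (G).*

(a) $I^{-1}=\hat r\hat r^T/(\hat r\cdot J\hat r)+O(s^{-2})$, $\ \omega_0=ws^{-2}+O(s^{-3})$, *and* $D\hat r=O(s^{-4})$.

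(b) $P\to me$ *and* $D\hat P=-\dfrac{2b^\perp}{ms^3}+O(s^{-4})$.

(c) $\Omega\to\Omega_\infty$, *whose range lies in* $\mathbb Re$. *Also* $A\to A_\infty$, *which has eigenvectors* $e,\ \rho^\perp,\ e\times\rho$ *with eigenvalues* $M+m,\ M,\ M'$, *where* $0<M'<M$.

**Proof.** The quantities are built from rational functions of $s$ and from $|r|$ and $|P|$, so analyticity follows from the limits below.

Let $Ix=y$, and let $x'$ be the part of $x$ orthogonal to $r$. Then
$$m|r|^2x'=y-Jx,\qquad x=x'+\frac{\hat r\cdot(y-Jx')}{\hat r\cdot J\hat r}\,\hat r .\tag{6}$$
Since $I\ge J$, we have $|x|\le C|y|$. Hence $x'=O(s^{-2})|y|$, which gives the formula for $I^{-1}$.

Take $y=me\times a$, which is orthogonal to $r$. Then $x=O(s^{-2})$ and $x'=(e\times a)/|r|^2+O(s^{-4})$, which gives the formula for $\omega_0$. The vanishing of the angular momentum reads $m|r|^2\,\hat r\times D\hat r=-J\omega_0$. Thus $D\hat r=O(s^{-4})$.

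Next,
$$P=m\frac{s}{|r|}\hat r+m|r|D\hat r+\omega_0\times c .$$
So $P\to me$ and $\hat P-\hat r=b^\perp/(ms^2)+O(s^{-3})$. Applying $D$ to this convergent expansion gives (b).

Finally, take $y=-(c+mr)\times v$, so that $\hat r\cdot y=-\hat r\cdot(c\times v)$. By (a),
$$\Omega v\to-\frac{(e\times c)\cdot v}{e\cdot Je}\,e .$$
By (6), $(\Omega v)\times r\to-v^\perp$. Therefore
$$A_\infty v=Mv+m(e\cdot v)e-\frac{(e\times c)\cdot v}{e\cdot Je}\,e\times c .$$
This gives (c) with $M'=M(e\cdot J_ce)/(e\cdot Je)$. We have $M'<M$ because (G) implies $e\times\rho\ne0$. ∎

### 3.2 First part: the shape of the cable

Let $u_j=R^Tn_j$ and $\mathcal X=(S^2)^N$. The *shape* is $\sigma=(s,u)\in\Sigma:=\mathbb R\times\mathcal X$. The space $\Sigma$ is the quotient of $Q$ by rotations about the pivot, and we give it the quotient metric.

Let $\mathcal F$ be the smallest set of analytic functions on $\Sigma$ that contains $s$ and is closed under two operations:

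- forming an analytic function of finitely many members;
- the product $(f,h)\mapsto\langle\nabla f,\nabla h\rangle$.

The second operation is the symmetric product of Lewis and Murray (1997), written for gradients.

**Lemma 5.** *The differentials of the members of $\mathcal F$ span $T^*_\sigma\Sigma$ at every $\sigma$.*

**Proof.** For $N=0$ there is nothing to prove, so let $N\ge1$. Let $\mathcal N_\sigma$ be the common kernel of these differentials. Suppose that the closed set $\mathcal B=\{\sigma:\mathcal N_\sigma\ne0\}$ is not empty.

*Step 1: invariance.* Let $Z$ be an analytic vector field with $Z\mathcal F\subset\mathcal F$, and let $\phi_t$ be its flow. For $\delta\in\mathcal N_\sigma$ and $f\in\mathcal F$, the function $t\mapsto df(d\phi_t\,\delta)$ is analytic. Its derivatives at $t=0$ are $d(Z^kf)(\delta)=0$, so it vanishes identically. Thus $\phi_t$ preserves $\mathcal N$ and $\mathcal B$.

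This applies to $Y=\nabla s/|\nabla s|^2$. The field $Y$ is complete, because $Ys=1$ and $\mathcal X$ is compact.

*Step 2: a member of $\mathcal F$ that detects collinear shapes.* Describe a velocity in $Q$ with $\dot s=0$ by $(\nu,\omega)$, where $\nu_j=R^T\dot n_j$. Then $\nu\in T_u\mathcal X$ and $v=\sum L_j\nu_j$. Define a metric and a function on $\mathcal X$ by
$$G_s(\nu,\nu)=\sum_{j<N}m_j\Big|\sum_{i\le j}L_i\nu_i\Big|^2+v\cdot A(s)v,\qquad\psi_s(u)=P(s)\cdot\sum_jL_ju_j .$$
Both extend analytically in $1/s$ to $s=\infty$, and $G_\infty$ is positive definite.

Let $Y_0$ be the velocity of the pinned motion. By (1), its inner product with $(\nu,\omega)$ is $P\cdot v=d\psi_s(\nu)$. By (5), its orthogonal projection $\zeta$ onto $\{\dot s=0\}$ therefore has the components
$$\nu=\operatorname{grad}_{G_s}\psi_s,\qquad\omega=\Omega v .$$
In $Q$, the field $Y$ is the unique velocity with $\dot s=1$ that is orthogonal to $\{\dot s=0\}$. Hence $Y=Y_0-\zeta$, and
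$$\Phi:=|d\psi_s|^2_{G_s}=|\zeta|^2=|Y_0|^2-|\nabla s|^{-2}.$$
Since $|Y_0|^2$ depends only on $s$, we get $\Phi\in\mathcal F$. With $\nu$ and $v$ those of $\zeta$, the flow of $Y$ on $\Sigma$ is
$$\frac{du_j}{ds}=-\nu_j-(\omega_0-\Omega v)\times u_j .\tag{7}$$

*Step 3: $\mathcal B$ contains collinear shapes.* The function $\psi_\infty=m\,e\cdot\sum L_ju_j$ is invariant under rotation about $e$. By (7) and Lemma 4, along $Y$ we have
$$d\psi_\infty/ds=-\Phi+O(1/s).$$
As $\psi_\infty$ is bounded, $\liminf_{s\to\infty}\Phi=0$ on every trajectory. Taking a trajectory in $\mathcal B$, we find $s_k\to\infty$ such that the minimum of $\Phi$ on the compact set $\mathcal B\cap\{s=s_k\}$ tends to zero. Let it be attained at $u^k$.

By Step 1, the field $Z=\nabla\Phi-\langle\nabla\Phi,\nabla s\rangle Y$ preserves $\mathcal B$. It satisfies $Zs=0$ and $Z\Phi=|Z|^2$. Hence $Z=0$ at the minimizer, and $u^k$ is a critical point of $\Phi(s_k,\cdot)$ on all of $\mathcal X$.

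Pass to a subsequence with $u^k\to u^*$. Then $d\psi_\infty(u^*)=0$, so $u_j^*=\eta_je$ with signs $\eta_j=\pm1$. This critical point of $\psi_\infty$ is nondegenerate. Thus
$$S=G_\infty^{-1}\operatorname{Hess}\psi_\infty(u^*)$$
is invertible and self-adjoint for $G_\infty$, and
$$\operatorname{Hess}\Phi(\infty,\cdot)(u^*)=2G_\infty(S\,\cdot\,,S\,\cdot\,)>0.\tag{8}$$
By the implicit function theorem, $\Phi(s,\cdot)$ has only one critical point near $u^*$ for large $s$. This point must be its zero
$$\gamma(s)=(\eta_j\hat P(s))_j .$$
So $(s_k,\gamma(s_k))\in\mathcal B$ for large $k$.

*Step 4: the bending modes.* Put $\beta=\frac2m(\eta_jb^\perp)_j\in T_{u^*}\mathcal X$. We claim that $S$ has $2N$ distinct eigenvalues, and that $\beta$ has a nonzero component along each eigenvector.

Use the coordinates $y_j=\sum_{i\le j}L_i\,\delta u_i\in e^\perp$, with $y_0=0$. The two quadratic forms become
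$$G_\infty=\sum_{j<N}m_j|y_j|^2+y_N\cdot A_\infty y_N,\qquad\operatorname{Hess}\psi_\infty=\sum_j\kappa_j|y_j-y_{j-1}|^2,$$
where $\kappa_j=-m\eta_j/L_j\ne0$. By Lemma 4(c), the eigenvalue problem splits into two scalar problems, along $\rho^\perp$ and along $e\times\rho$:
$$\begin{aligned}\kappa_j(y_j-y_{j-1})-\kappa_{j+1}(y_{j+1}-y_j)&=\lambda m_jy_j\quad(j<N),\\ \kappa_N(y_N-y_{N-1})&=\lambda M_*y_N .\end{aligned}$$
Here $M_*=M$ in the first problem and $M_*=M'$ in the second.

For a given $\lambda$, the first $N-1$ equations determine $y$ from $y_1$. So each problem has simple eigenvalues. An eigenvector has $y_N\ne0$, since otherwise backward recursion gives $y=0$. An eigenvalue common to both problems would have the same scalar eigenvector in both. It would then satisfy $\lambda(M-M')y_N=0$, which is impossible because $S$ is invertible.

Finally, for an eigenvector $y$ the following sum telescopes:
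$$\lambda\,G_\infty(\beta,y)=\sum_j\kappa_j\,\tfrac2m\eta_jL_j\,b^\perp\cdot(y_j-y_{j-1})=-2\,b^\perp\cdot y_N .$$
The vector $y_N$ is a nonzero multiple of $\rho^\perp$ or of $e\times\rho$. So the right side is nonzero by (4) and (G). This proves the claim.

*Step 5: contradiction.* In an analytic chart near $u^*$, put $x=u-\gamma(s)$. Equation (7) becomes a differential equation whose right side is analytic in $(1/s,x)$.

At $x=0$ we have $\zeta=0$, so the right side is
$$-(\eta_jD\hat P)_j=s^{-3}\beta+O(s^{-4}).$$
Its derivative in $x$ at $(1/s,x)=(0,0)$ is $-S$. Indeed, the term $(\Omega_\infty v)\times u_j$ is of second order, since $v$ and $e\times u_j$ both vanish at $u^*$.

Let $x_k(t)$ be the solution at $s=s_k+t$ with $x_k(0)=0$. Choose $\delta_k\in\mathcal N$ at its starting point, of unit length in the chart. This vector has no $s$-component, because $s\in\mathcal F$. Let $\delta_k(t)$ be its image under the linearized flow. Pass to a subsequence with $\delta_k\to\delta\ne0$. By Gronwall's inequality, for each $t$,
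$$s_k^3\,x_k(t)\to S^{-1}(\mathbb 1-e^{-tS})\beta,\qquad\delta_k(t)\to e^{-tS}\delta .$$

Step 1 gives $d\Phi(\delta_k(t))=0$. Also $\partial_x\Phi=0$ at $x=0$ for every large $s$. Multiplying by $s_k^3$ and using (8), we obtain in the limit
$$\sum_i\lambda_i\beta_i\delta_i\big(e^{-\lambda_it}-e^{-2\lambda_it}\big)=0\quad\text{for all }t .$$
Here $\lambda_i$ are the eigenvalues of $S$, and $\beta_i,\delta_i$ are the components of $\beta,\delta$ in an orthonormal eigenbasis.

Differentiating $n$ times at $t=0$ gives $\sum_i\lambda_i^{n+1}\beta_i\delta_i=0$ for all $n\ge1$. The $\lambda_i$ are distinct and nonzero, so every $\beta_i\delta_i$ vanishes. Step 4 now gives $\delta=0$, a contradiction. ∎

### 3.3 Second part: attitude and angular momentum

For fixed $u$, the cable and the platform form one rigid body that is attached at the pivot and carries the rail. We call it the *locked body*. It has its own value of $\chi_2$, computed with the pivot in place of the hook.

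**Lemma 6.** *For some $u\in\mathcal X$, the locked body has $\chi_2\ne0$.*

**Proof.** For $N=0$ this is part of (G). For $N\ge1$, fix $u_2,\dots,u_N$. This fixes the central inertia $J_c'$ of the locked body. It also fixes the vector $d\perp e$ from its center of mass to the rail.

As $u_1$ varies, the vector $\varrho$ from the pivot to the center of mass covers a sphere. With $\ell(x)=e\cdot J_c'(e\times x)$, the value of $\chi_2$ is
$$p(\varrho)=(e\cdot J_c'e)(e\cdot\varrho)\,d\cdot(e\times\varrho)-|e\times\varrho|^2\,\ell(d+\varrho).$$
Suppose that $p$ vanishes on this sphere. Then the equation of the sphere divides $p$, so the irreducible polynomial $|\varrho|^2$ divides the top homogeneous part of $p$. The cubic part $-|e\times\varrho|^2\ell(\varrho)$ forces $\ell=0$. What remains is a product of two linear forms, which must also be zero. Thus $p\equiv0$ and $d=0$.

For $N=1$ this contradicts $p(\rho)=\chi_2\ne0$. For $N\ge2$, varying $u_2$ moves the center of mass over a sphere relative to the platform. So we can choose $u_2$ with $d\ne0$. ∎

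**Proof of Proposition 3.** Consider the orbits of $\{X_H,X_s\}$ given by Theorem 1(a). Let $\mathcal K_z$ be the symplectic orthogonal of the tangent space at $z$ of the orbit through $z$. We use the duality between controllability and observability for Hamiltonian systems (van der Schaft, 1982).

Call a smooth function $f$ *available* if $X_f$ is tangent to every orbit. Equivalently, $df$ vanishes on every $\mathcal K_z$. This is a local property. Smooth functions and Poisson brackets of available functions are available. The flow of an available function preserves the orbits, so it carries available functions to available functions.

*Step 1: shape variables are available.* The functions $H$ and $s$ are available. For functions of the shape, $\{f,\{h,H\}\}=\langle\nabla f,\nabla h\rangle$. So every $f\in\mathcal F$ is available, and so is $\dot f=\{f,H\}$. By Lemma 5, every smooth function of $(\sigma,\dot\sigma)$ is available.

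In particular, $\langle\dot\sigma,Z\rangle$ is available for every vector field $Z$ on $\Sigma$. Its flow moves the configuration along the lift of $Z$ that has zero angular momentum. Hence every orbit contains states of every shape.

Let $\Lambda$ be the total angular momentum about the pivot, in the platform frame, and let $\Gamma=R^Te_z$. For the rest of this proof, the symbols $J,c,a,r,I,w,b,\omega_0$ refer to the locked body and the pivot. They depend analytically on $u$. The rail coordinate of the locked body is $\tau=s+e\cdot\sum L_ju_j$, and Lemma 4(a) holds with $\tau$ in place of $s$.

Split the velocity orthogonally into a rigid rotation and a motion with zero angular momentum. This shows that
$$h:=H-\tfrac12|\dot\sigma|^2=\tfrac12\Lambda\cdot I^{-1}\Lambda+g\,\Gamma\cdot(c+mr),$$
and $h$ is available.

*Step 2: transport to the far end of the rail.* Let $T(\tau,u)\in SO(3)$ solve $(\partial_\tau T)x=T(\omega_0\times x)$ for all $x$, with $T\to\mathbb 1$ as $\tau\to+\infty$. By Lemma 4(a), $T$ exists and is analytic in $(1/\tau,u)$ at infinity. Moreover,
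$$Tx=x-\frac{w\times x}{\tau}+O(\tau^{-2}),\qquad T\hat r=e+O(\tau^{-3}).\tag{9}$$

Put $\bar\Lambda=T\Lambda$ and $\bar\Gamma=T\Gamma$. The flow of $\langle\dot\sigma,\partial_s\rangle$ increases $\tau$ at unit rate. It keeps $u$, $RT^{-1}$ and $R\Lambda$ constant, and therefore also $\bar\Lambda$ and $\bar\Gamma$.

Compose $h$ with this flow, run until the rail coordinate reaches a prescribed number $\tau$. The running time is a function of the shape, so the result is available. It equals
$$h_\tau=\tfrac12\bar\Lambda\cdot B_\tau\bar\Lambda+g\,\bar\Gamma\cdot C_\tau ,$$
where $B_\tau=TI^{-1}T^T$ and $C_\tau=T(c+mr)$ are evaluated at $(\tau,u)$. By (9) and Lemma 4(a),
$$h_\tau=gm|r|\;e\cdot\bar\Gamma+\frac{(e\cdot\bar\Lambda)^2}{2\,\hat r\cdot J\hat r}+g\,\bar\Gamma\cdot\Big(c-\frac b\tau\Big)+O(\tau^{-2}).$$

Since $dh_\tau$ vanishes on $\mathcal K_z$ for all $\tau$, every coefficient of this Laurent series is available. The coefficients of $\tau$ and $\tau^0$ give the available functions
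$$f_1=e\cdot\bar\Gamma,\qquad f_0=\frac{(e\cdot\bar\Lambda)^2}{2\,e\cdot Je}+g\,c\cdot\bar\Gamma .$$
From the coefficient of $\tau^{-1}$, eliminate $e\cdot\bar\Gamma$ and $(e\cdot\bar\Lambda)^2$ by means of $f_1$ and $f_0$. This leaves the available function
$$f_2=\xi\cdot\bar\Gamma,\qquad\xi=b+\alpha(u)\,c ,$$
for some smooth scalar function $\alpha$.

Fix an orbit $\mathcal O$, and a shape $\sigma$ with $u$ as in Lemma 6. Let $\mathcal O_\sigma$ be the nonempty set of states in $\mathcal O$ with this shape. By (4),
$$\xi\cdot(e\times c)\ne0.\tag{10}$$
The flow of a function $f(\sigma,\bar\Lambda,\bar\Gamma)$ keeps $\sigma$ fixed and obeys the heavy top equations
$$\dot{\bar\Gamma}=\bar\Gamma\times\partial_{\bar\Lambda}f,\qquad\dot{\bar\Lambda}=\bar\Lambda\times\partial_{\bar\Lambda}f+\bar\Gamma\times\partial_{\bar\Gamma}f .$$

*Step 3: some state in $\mathcal O_\sigma$ has $\bar\Gamma\notin\operatorname{span}(e,\xi)$.* Suppose not.

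Assume first that $\bar\Gamma\ne\pm e$ at some state. The flow of $f_0$ turns $\bar\Gamma$ about $e$ at a rate proportional to $e\cdot\bar\Lambda$. So $e\cdot\bar\Lambda$ must stay zero along this flow. But its derivative is $g\,e\cdot(\bar\Gamma\times c)$, which is nonzero by (10).

Otherwise $\bar\Gamma=\pm e$ on all of $\mathcal O_\sigma$. The flow of $h_\tau$ then forces $B_\tau\bar\Lambda\parallel e$ on $\mathcal O_\sigma$. The flow of $f_2$ adds multiples of $e\times\xi\ne0$ to $\bar\Lambda$. Hence $B_\tau(e\times\xi)\parallel e$, which contradicts $B_\tau>0$.

*Step 4: $\dim\mathcal K_z\le1$ at some $z\in\mathcal O$.* Take a state as in Step 3. There, $e\times\bar\Gamma$ and $\xi\times\bar\Gamma$ span the plane orthogonal to $\bar\Gamma$. The brackets
$$\{f_1,h_\tau\}=(e\times\bar\Gamma)\cdot B_\tau\bar\Lambda,\qquad\{f_2,h_\tau\}=(\xi\times\bar\Gamma)\cdot B_\tau\bar\Lambda\tag{11}$$
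are available. Their flows move $\bar\Gamma$ in two independent directions, because $x\mapsto\bar\Gamma\times B_\tau x$ is injective on that plane. So we may choose the state $z$ to satisfy $e\cdot J\bar\Gamma\ne0$ as well.

Let $\delta\in\mathcal K_z$. Then $\delta\sigma=0$ and $\delta\dot\sigma=0$. The functions $f_1,f_2$ and the constraint $|\bar\Gamma|=1$ give $\delta\bar\Gamma=0$. By (11), $B_\tau\,\delta\bar\Lambda=k_\tau\bar\Gamma$ for some scalars $k_\tau$. Using (9),
$$\delta\bar\Lambda=k_\tau B_\tau^{-1}\bar\Gamma=k_\tau\big(J\bar\Gamma+m|r|^2\,\bar\Gamma^\perp+O(1/\tau)\big).$$
The left side does not depend on $\tau$, and $\bar\Gamma^\perp\ne0$. So $k_\tau\to0$, and the $e$-component gives $e\cdot\delta\bar\Lambda=0$ in the limit. Since $e\cdot J\bar\Gamma\ne0$, the same component now gives $k_\tau=0$ for large $\tau$.

Hence $\delta\bar\Lambda=0$, and $\delta$ can only be an infinitesimal rotation about the vertical. Every orbit therefore has codimension at most one. It also lies in a level set of $\mu$. So its tangent space is $\ker d\mu$ at each of its points. ∎

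### 3.4 Third part: recurrence and actuator limits

As in Sarychev (2008), we make the drift recurrent by adding a confining potential. We also add a large virtual mass, which enforces the limits on speed and acceleration.

**Proof of Theorem 2.** Let $\mathcal M$ be the level set containing $z_0$ and $z_1$, viewed in velocity variables. The set $\mathcal M\cap\{\dot s=0\}$ is an affine bundle over $Q$. So it contains a path from $z_0$ to $z_1$ with $s\in(s_-,s_+)$. Choose $E$ larger than the maximum of $H$ on this path.

Choose a smooth $U(s)\ge0$ that vanishes along the path, with $V+U\ge E$ outside a compact subinterval of $(s_-,s_+)$. For $m_v>0$, put
$$\tilde H=H+U+\tfrac12m_v\dot s^2 .$$
Let $\mathcal W$ be the component of $\mathcal M\cap\{\tilde H<E\}$ that contains the path. It lies in a compact set independent of $m_v$, and $s\in(s_-,s_+)$ on it.

The equation for $s$ has the form $|Y|^2\ddot s=F+q(z)$, with $q$ smooth. Choose $F$ so that
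$$\ddot s=\frac{q-U'+(E-\tilde H)\upsilon}{|Y|^2+m_v},\qquad|\upsilon|\le1.\tag{12}$$
Equivalently, $F=-m_v\ddot s-U'+(E-\tilde H)\upsilon$. This is an invertible smooth feedback on $\mathcal W$, so it preserves the rank in Proposition 3.

We have $d\tilde H/dt=\dot s(E-\tilde H)\upsilon$. Hence $\mathcal W$ is invariant, and the vector fields are complete on it. For $\upsilon=0$ the system has the Lagrangian $K+\frac12m_v\dot s^2-V-U$, with the same momentum $\mu$. Its flow preserves a smooth finite measure on $\mathcal W$, so its recurrent points are dense by Poincaré's theorem.

Theorem 1(b) now steers $z_0$ to $z_1$ within $\mathcal W$. There we have $\dot s^2\le C/m_v$, and (12) gives $|\ddot s|\le C/m_v$, with $C$ independent of $m_v$. Take $m_v$ large.

For the last assertion, choose the path with $s$ fixed, as follows. From each $z_i$, first scale the velocity to zero. Then lower each link and the platform to a minimum of its own term in (2). The energy does not increase during these moves, and the set of minima is connected. So $H\le\max\{H(z_0),H(z_1)\}$ on the resulting path. Take $E$ to be this maximum plus $\varepsilon$, and note that $H\le\tilde H<E$ on $\mathcal W$. ∎

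The platform of Kim et al. also carries a manipulator and a second mass. In that setting, (G) is needed at only one posture.

**Corollary 7.** *Suppose that the platform also carries a fully actuated mechanism with a connected configuration space. Suppose that (G) holds when this mechanism is locked at some posture. Then any two states with equal $\mu$, in which the mechanism and the mass are at rest relative to the platform, can be joined in finite time.*

**Proof.** Hold the mass fixed and move the mechanism to that posture. Do this forward in time from the initial state, and backward in time from the target. These motions exist, since the remaining coordinates are compact and their time-dependent Hamiltonian grows at most exponentially. The two resulting states have the same $\mu$, and Theorem 2 joins them. ∎

**Remark 8.** Kim et al. ask for a prescribed arm posture, a prescribed yaw, a level platform and balanced masses. Under the hypothesis of Corollary 7, all four can be attained exactly and without propellers whenever $\mu=0$, for instance when starting from rest. If $\mu\ne0$, no internal actuator can bring the system to rest.

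## 4. Oscillation Damping without a Model

The controls in Theorem 2 depend on the model and on the full state. Proposition 3 also yields an explicit law that needs neither.

Let $U$ be smooth on a bounded interval $(s_-,s_+)$ and tend to $+\infty$ at both ends. For $k_d,\theta>0$ and a Brownian motion $W$, apply
$$F\,dt=-\big(U'(s)+k_d\dot s\big)\,dt+\sqrt{2k_d\theta}\;dW.\tag{13}$$
This is the Langevin thermostat, and the method below is standard for oscillator chains; see, for example, Carmona (2007). Put $\mathcal E=H+U$. Let $\pi_\theta$ be the probability measure on $\mathcal M\cap\{s_-<s<s_+\}$ with density proportional to $e^{-\mathcal E/\theta}$.

**Theorem 9.** *Assume (G), and take any initial state in $\mathcal M$ with $s\in(s_-,s_+)$. Under (13), the following hold almost surely.*

(a) *The motion exists for all time, and $s$ stays in $(s_-,s_+)$.*

(b) *The time average of any given continuous $\pi_\theta$-integrable function converges to its $\pi_\theta$-mean.*

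*In particular, the long-run mean of $\mathcal E$ tends to $\min_{\mathcal M}\mathcal E$ as $\theta\to0$. For $\mu=0$, this minimum is attained at hanging rest states, and the long-run mean kinetic energy is exactly $(2N+3)\theta/2$.*

**Proof.** Let $p_s$ be the momentum conjugate to $s$. The generator of the process is
$$\mathcal L=X_{\mathcal E}+k_d\theta\,e^{\mathcal E/\theta}\,\partial_{p_s}\big(e^{-\mathcal E/\theta}\partial_{p_s}\big).$$
The function $\mathcal E$ has compact sublevel sets, and $\mathcal L\mathcal E=-k_d\dot s^2+k_d\theta|\nabla s|^2$ is bounded above. This rules out explosion and proves (a).

Integration by parts gives $\int\mathcal Lf\,d\pi_\theta=0$ for all test functions $f$. For a non-explosive diffusion with smooth coefficients, this implies that $\pi_\theta$ is invariant (Ethier and Kurtz, 1986, Theorem 4.9.17).

Hörmander (1967) proved that $X_1^2+X_0+c_0$ is hypoelliptic when $c_0$ is smooth and the smooth fields $X_0,X_1$ generate a Lie algebra of full rank everywhere. By Proposition 3, this applies on $\mathcal M$ to $\mathcal L^*$ and $\mathcal L^*-1$.

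If $\mathcal A$ is an invariant set, then $\mathcal L^*(1_{\mathcal A}\pi_\theta)=0$. So $1_{\mathcal A}$ agrees almost everywhere with a smooth function, which is constant by connectedness. Thus $\pi_\theta$ is ergodic.

Let $\wp(z)$ be the probability of the convergence in (b) when the process starts at $z$. By the ergodic theorem, $\wp=1$ almost everywhere. Now fix any $z$, and let $\vartheta$ be the law of the process at an independent exponential time of mean one. Then $(1-\mathcal L^*)\vartheta$ is the point mass at $z$, so $\vartheta$ has a smooth density away from $z$. Also $\vartheta(\{z\})<1$, since otherwise $\mathcal Lf(z)=0$ for every test function $f$. The Markov property gives
$$\wp(z)=\int\wp\,d\vartheta=\vartheta(\{z\})\,\wp(z)+1-\vartheta(\{z\}).$$
Hence $\wp(z)=1$, which proves (b).

The limit $\theta\to0$ follows from Laplace's method. For $\mu=0$, each fiber of $\mathcal M$ is a vector space of dimension $2N+3$. The conditional law on it is Gaussian with density proportional to $e^{-K/\theta}$, so the mean of $K$ is $(2N+3)\theta/2$. ∎

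## 5. Conclusion

For a platform satisfying (G), one sliding mass controls the platform and a lumped-mass cable with any number of links, on every level set of the vertical angular momentum. A second mass and yaw propellers are not needed for controllability on these level sets. The same rank condition gives a model-free law whose mean residual energy can be made arbitrarily small.

The results give no settling time or exponential rate. The links are rigid and may be in compression during large motions. Condition (G) is shown only to be sufficient, and an exact description of the platforms that one mass cannot control remains open.
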